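# THE NUMBER OF GRAPHS NEEDED FOR JOINT GAUSSIAN STRUCTURE LEARNING FROM FEW SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies $K$ Gaussian graphical models on $p$ nodes that have the same edges inside a known cluster, which holds a fixed fraction of the nodes. All weights and all other edges may vary between the models. The maximum degree $d$ and the minimum normalized edge strength $\lambda$ are fixed. A single graph needs order $\log p$ samples to reveal the shared edges, and we ask how many graphs remove this requirement. If the covariance spectra are bounded above and below, $O(p^d\log p)$ graphs with **two samples each** suffice for error probability $1/p$. For $d\ge4$ and $\lambda$ below a constant depending on $d$, this order is necessary for every fixed number of samples per graph. Without spectral bounds, for $d\ge3$ and $\lambda\le1/18$, **no polynomial number of graphs** removes the requirement: for every $\gamma$, order $\log p$ samples per graph remain necessary when $K\le p^\gamma$.

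***Index Terms*—** Gaussian graphical models, shared subgraphs, multi-task learning, minimax lower bounds.

## 1. INTRODUCTION

Networks measured in different subjects or conditions often agree on one part and differ elsewhere. The purpose of learning them jointly is to let many small data sets do the work of a large one. Sihag and Tajer [1] formalized this setting with two graphs that coincide on a known cluster, and derived necessary conditions for recovering them. Their bounds keep the $\log p$ growth of the single-graph problem. This leaves open whether a shared subgraph can change the order of the sample complexity, and how many graphs that would take.

We study this question for Gaussian models with fixed degree and edge strength. The obstacle is confounding. With $o(\log p)$ samples, the neighbors of a cluster node outside the cluster cannot in general be located. They may also change from graph to graph, so pooling does not locate them either. They therefore act as hidden variables that can imitate a shared edge.

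We show that the outcome depends on the covariance spectrum. If the spectrum is bounded, each outside neighbor allowed per cluster node costs exactly one factor of $p$ in the number of graphs (for $d\ge4$ and small $\lambda$), and two samples per graph attain the optimal order. The Gaussian class of [1] has no spectral bounds. In that class, polynomially many graphs reduce the samples per graph by at most a constant factor, which depends on the polynomial (for $d\ge3$ and $\lambda\le1/18$).

### 1.1. Related Work

For one Gaussian graph, necessary conditions appear in [2], and sufficient conditions without spectral assumptions in [3]. Pairs of partially similar Ising models are analyzed in [4], and the recovery of their shared part alone in [5].

Joint Gaussian estimators include [6, 7]. The methods in [8, 9] separate common and individual components. The guarantees in [10–13] concern graphs whose *union* is sparse. For example, [13] obtains order $(\log p)/K$ samples per graph for random perturbations on a common support. In our model the union of the edge sets may be dense. We are not aware of an earlier determination of the number of graphs needed in this model with $o(\log p)$ samples each. Estimation from many small heterogeneous samples goes back to Neyman and Scott [14], and is studied for shared representations in [15].

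The closest lower bound is that of Ren, Sun, Zhang and Zhou [16], who hide neighbors at random positions to limit the estimation of one entry of a single inverse covariance matrix. We borrow this device. The new task is to make the hidden configurations under the two hypotheses agree to high order. We also use the two-mixture testing method [17] and Hoeffding's decomposition [18]. Our copying network is in the spirit of von Neumann's multiplexing [19] and of broadcasting on directed acyclic graphs [20]. Like [3], our decoder relies on the fact that the true neighborhood minimizes a conditional variance.

## 2. GRAPH MODEL

Let $V=\{1,\dots,p\}$. For $k=1,\dots,K$, model $k$ is $\mathcal N(0,\Sigma_k)$, with inverse covariance $\Theta_k=\Sigma_k^{-1}$. Its edges are the pairs $u\ne v$ with $(\Theta_k)_{uv}\ne0$. We observe $n$ samples from each model, all independent. The index $k$ is dropped when one model is discussed.

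Fix $\zeta\in(0,1)$ and a known cluster $V_c\subset V$ of size $\lfloor\zeta p\rfloor$, and put $W=V\setminus V_c$. For vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm.

## 3. PROBLEM FORMULATION

**Definition 1.** *The $K$ graphs are $\zeta$-similar if they induce the same edge set $E_c$ on $V_c$.*

### 3.1. Gaussian Model Classes

Fix integers $1\le s\le d$ and $\lambda\in(0,1)$. The class $\mathcal G$ consists of the $\zeta$-similar $K$-tuples in which every model satisfies the following conditions.

1. Every node has degree at most $d$.
2. Every node of $V_c$ has at most $s$ neighbors in $W$.
3. Every edge satisfies $|\Theta_{uv}|\ge\lambda\sqrt{\Theta_{uu}\Theta_{vv}}$.

For $s=d$ the second condition is vacuous, and $\mathcal G$ is the class $\mathcal G_d^\zeta(\lambda)$ of [1] with $K$ graphs in place of two.

For $\Lambda\ge M\ge2$, the subclass $\mathcal G(M,\Lambda)$ also requires
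$$\max_x\Sigma_{xx}\le M,\qquad \|\Theta\|\le M,\qquad \|\Sigma\|\le\Lambda .$$
Thus $\mathcal G(M,M)$ is the class with spectra in $[1/M,M]$.

### 3.2. Recovery Criterion

An edge outside $E_c$ may occur in one graph only, in which case the other graphs say nothing about it. We therefore take $E_c$ as the target. The error of a decoder $\hat E_c$ over a class is
$$\mathsf P_e=\sup\ \mathbb P[\hat E_c\ne E_c].$$
Let $K^*(n)$ be the least $K$, and $n^*(K)$ the least $n$, for which some decoder has $\mathsf P_e\le1/p$. Our lower bounds apply a fortiori to the recovery of all $K$ graphs.

### 3.3. Comparison with Existing Works

The benchmark is a decoder that uses one graph only. By [3, Theorem 1], a graph satisfying conditions 1 and 3 can be recovered with error at most $1/p$ from $O(d\lambda^{-2}\log p)$ samples. Hence, for all our classes and every $K$,
$$n^*(K)=O(\log p).\tag{1}$$
Asymptotic notation refers to $p\to\infty$ with $d,s,\lambda,\zeta$ and $M$ fixed.

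## 4. MAIN RESULTS

### 4.1. Two Samples per Graph

**Theorem 1** (Class $\mathcal G(M,\Lambda)$)**.** *There is a constant $C=C(d,\lambda,M)$ such that, if $n=2$ and*
$$K\ge\Lambda^C\,p^s\log p,$$
*then the decoder of Section 5.1 has $\mathsf P_e\le1/p$ over $\mathcal G(M,\Lambda)$.*

This decoder estimates no individual graph. From each graph, it uses the data outside the cluster only through one complex number.

### 4.2. Necessary Conditions

**Theorem 2** (Class $\mathcal G(M,M)$)**.** *Let $d\ge4$, $1\le s\le d$ and $M\ge2$. There are $\lambda_0(d)>0$ and $C=C(d,\zeta)$ such that, for $\lambda\le\lambda_0(d)$, all large $p$ and all $n,K\ge1$, every decoder over $\mathcal G(M,M)$ satisfies*
$$\mathsf P_e\ge\tfrac14\exp\!\left(-Ke^{Cn}p^{-s}\right).$$

**Theorem 3** (Class $\mathcal G$)**.** *Let $d\ge3$, $2\le s\le d$ and $\lambda\le1/18$. For all $\gamma,\varepsilon>0$ there are $c>0$ and $M\ge2$ with the following property. If $p$ is large,*
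$$n\le c\log p\qquad\text{and}\qquad K\le p^\gamma,$$
*then every decoder has $\mathsf P_e\ge1/3$ over $\mathcal G(M,p^\varepsilon)$, and hence over $\mathcal G$.*

Together with (1), the theorems give three regimes.

1. **Bounded spectrum.** Under the assumptions of Theorem 2,
$$K^*(n)\asymp p^s\log p\qquad\text{for every fixed }n\ge2,$$
and $K^*(n)=p^{s+o(1)}$ whenever $2\le n=o(\log p)$. For fixed $\varepsilon>0$ and $K\le p^{s-\varepsilon}$, we still have $n^*(K)\asymp\log p$. If only the degree is restricted, the critical exponent is $d$.

2. **Bounded variances and bounded $\|\Theta\|$.** Here $\|\Sigma\|\le Mp$ holds automatically. By Theorem 1, two samples from each of polynomially many graphs suffice. Under the assumptions of Theorem 3, the exponent of the polynomial must tend to infinity with $M$.

3. **No spectral restriction.** Under the assumptions of Theorem 3, the class $\mathcal G$ has
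$$n^*(K)\asymp\log p\qquad\text{for all }K\le p^\gamma,$$
with constants depending on $\gamma$. For $n=o(\log p)$, the number $K^*(n)$ exceeds every fixed power of $p$.

## 5. PROOFS

### 5.1. Proof of Theorem 1

Constants in this subsection depend only on $d,\lambda,M$. Put
$$b=\lambda/M,\qquad \delta=b^2/(16M),\qquad h=\delta/(2M^2).$$
Since $\Theta_{xx}\ge1/\Sigma_{xx}\ge1/M$, every edge has $|\Theta_{xy}|\ge b$. A parameter $t\ge1$ is chosen in Step 4.

**The decoder.** For $z\in\mathbb C$ define
$$\kappa(z)=\frac{e^{-|z|^2/h}}h,\qquad \psi(z)=\Big(\frac z{ht}\Big)^2\kappa(z),\qquad \phi(z)=\frac{e^{-(\bar z+t)(z-t)/h}}h .$$
From the two samples $X,X'$ of a graph, form $Z=(X+iX')/\sqrt2$ and
$$\Psi=\sum_{S\subseteq W,\ |S|\le s}\ \prod_{w\in S}\psi(Z_w).$$
For $u<v$ in $V_c$ and $R\subseteq V_c\setminus\{u,v\}$ with $|R|\le d$, let
$$T_R=\operatorname{Re}\Big[\phi(Z_u)\Big(\psi(Z_v)-\frac{b^2}4\kappa(Z_v)\Big)\,\Psi\prod_{x\in R}\kappa(Z_x)\Big].$$
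Let $\bar T_R$ be the average of $T_R$ over the $K$ graphs. The decoder picks an $R$ that maximizes $|\bar T_R|$, and declares $\{u,v\}$ an edge if this $\bar T_R$ is positive.

**Step 1: the mean.** For $U=\{u,v\}\cup R\cup S$, put $\Gamma^U=(\Sigma_{UU}+hI)^{-1}$. As $|U|\le2d+2$, the eigenvalues of $\Gamma^U$ lie between two positive constants. For all $a,a'\in\mathbb C^U$,
$$\mathbb E\prod_{x\in U}\frac{e^{-(\bar Z_x-a'_x)(Z_x-a_x)/h}}h=\det(\Gamma^U)\,e^{-a'^{\mathsf T}\Gamma^Ua}.\tag{2}$$
Indeed, $Z_U$ is a circular complex Gaussian vector with covariance $\Sigma_{UU}$. For $a'=\bar a$, (2) is the formula for its convolution with a circular Gaussian of covariance $hI$. Both sides are entire in $(a,a')$, and an entire function that vanishes on $\{a'=\bar a\}$ vanishes everywhere.

Set $a=te_u$ and $a'_u=-t$, and evaluate at $a'_x=0$ for $x\ne u$. Applying $t^{-2}\partial^2/\partial a_x'^2$ before the evaluation replaces $\kappa(Z_x)$ by $\psi(Z_x)$ on the left. On the right it produces the factor $(\Gamma^U_{ux})^2$. Therefore
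$$\mathbb E T_R=\sum_{S}\det(\Gamma^U)\,e^{t^2\Gamma^U_{uu}}\Big((\Gamma^U_{uv})^2-\frac{b^2}4\Big)\prod_{w\in S}(\Gamma^U_{uw})^2.\tag{3}$$

**Step 2: terms with a large exponent have the correct sign.** Let $\chi=1$ if $\{u,v\}\in E_c$, and $\chi=-1$ otherwise. Put $\theta=\Theta e_u$ and
$$J(y)=(y-\theta)^{\mathsf T}\Sigma(y-\theta)+h\|y\|^2=y^{\mathsf T}(\Sigma+hI)y-2y_u+\Theta_{uu}.$$
Among vectors supported on $U$, the minimizer of $J$ is $\Gamma^Ue_u$, extended by zeros. The minimum is $\Delta_U=\Theta_{uu}-\Gamma^U_{uu}$. Since $\Sigma\succeq I/M$,
$$\|\Gamma^Ue_u-\theta\|^2\le M\Delta_U.\tag{4}$$
If $\Delta_U\le\delta$, then $|\Gamma^U_{uv}-\Theta_{uv}|\le b/4$, and so
$$\chi\big((\Gamma^U_{uv})^2-b^2/4\big)\ge b^2/8.\tag{5}$$

**Step 3: the total weight.** We claim that, for every $R$,
$$\sum_S\prod_{w\in S}(\Gamma^U_{uw})^2\le C\Lambda^s.\tag{6}$$
Given $S$, start with $U_0=\{u,v\}\cup R$. Choose $(x_j,w_j)$ to maximize $|\Sigma_{xw}|$ over $x\in U_{j-1}$ and $w\in U\setminus U_{j-1}$, and set $U_j=U_{j-1}\cup\{w_j\}$.

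Partition $A=\Sigma_{UU}+hI$ according to $U_{j-1}$ and its complement in $U$. Then $\|A_{12}\|\le C|\Sigma_{x_jw_j}|$. The identity $(A^{-1})_{12}=-A_{11}^{-1}A_{12}(A^{-1})_{22}$ gives
$$|\Gamma^U_{uw_j}|\le C|\Sigma_{x_jw_j}|.$$
Each $x_j$ has at most $2d+2$ possible values given the earlier choices. Also $\sum_w\Sigma_{xw}^2=(\Sigma^2)_{xx}\le\Lambda M$. Summing over the pairs $(x_j,w_j)$ from last to first proves (6).

**Step 4: choice of $t$.** By (3), (5) and (6), the terms of $\chi\,\mathbb ET_R$ with $\Delta_U\le\delta$ are nonnegative. The remaining terms have total absolute value at most
$$C_1\Lambda^se^{t^2(\Theta_{uu}-\delta)}.$$

Let $R^*$ be the set of neighbors of $u$ in $V_c\setminus\{v\}$, which is the same in all graphs. Take $R=R^*$, and let $S$ be the set of neighbors of $u$ in $W$. Then $U$ contains the support of $\theta$, so $\Delta_U\le J(\theta)\le hM^2=\delta/2$. By (4), $|\Gamma^U_{uw}|\ge3b/4$ for all $w\in S$. This term of $\chi\,\mathbb ET_{R^*}$ is therefore at least
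$$m=c_1e^{t^2(\Theta_{uu}-\delta/2)}\ge c_1$$
for a constant $c_1>0$.

Choose the least $t\ge1$ with $e^{t^2\delta/2}\ge8C_1\Lambda^s/c_1$. Then $t^2\le C\log\Lambda$. If $\bar m\ge c_1$ is the average of $m$ over the graphs, we obtain
$$\chi\,\mathbb E\bar T_R\ge-\bar m/8\ \text{ for all }R,\qquad \chi\,\mathbb E\bar T_{R^*}\ge7\bar m/8.\tag{7}$$

**Step 5: concentration.** The function $\psi$ is bounded and Lipschitz, uniformly in $t\ge1$. Rotation invariance gives $\mathbb E\psi(Z_w)=0$. Let $q_j=\sum_{w\in W}\psi(Z_w)^j$.

The sum $q_1$ is a centered, $C\sqrt{p\Lambda}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration [21] gives $\mathbb E|q_1|^{2s}\le C(p\Lambda)^s$. For $2\le j\le s$ we have $|q_j|\le Cp\le Cp^{j/2}$.

Now $\Psi$ is a sum of elementary symmetric polynomials of degree at most $s$ in the $\psi(Z_w)$. Newton's identities therefore give $|\Psi|\le C(|q_1|+\sqrt p)^s$. Moreover $|\phi|\le h^{-1}e^{t^2/h}\le\Lambda^C$. Hence
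$$\mathbb ET_R^2\le\Lambda^Cp^s,\qquad |T_R|\le\Lambda^Cp^s.$$

By Bernstein's inequality [21],
$$\mathbb P\big[|\bar T_R-\mathbb E\bar T_R|>c_1/8\big]\le2\exp\!\big(-K/(\Lambda^{C}p^s)\big).$$
There are at most $(d+1)p^{d+2}$ triples $(u,v,R)$. For $K$ as in the theorem, all deviations are at most $c_1/8$ with probability at least $1-1/p$. On this event, (7) gives $\chi\bar T_R\ge-\bar m/4$ for all $R$, and $\chi\bar T_{R^*}\ge3\bar m/4$. The statistic of largest absolute value thus has sign $\chi$. ∎

### 5.2. Proof of Theorem 2

Fix $u,v\in V_c$. We construct two priors on models with nodes $u,v$ and $s$ hidden nodes. The edge $\{u,v\}$ is absent under prior 0 and present under prior 1. The priors agree once any hidden node is deleted.

**A gadget.** Let $m\ge2$ and let $a>0$ be small. For $\sigma\in\{\pm1\}^{m-1}$ put $\varsigma=\prod_j\sigma_j$ and
$$B_\sigma=I+a\sum_{j<m}\sigma_j\big(e_je_{j+1}^{\mathsf T}+e_{j+1}e_j^{\mathsf T}\big).$$
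These matrices are conjugate to each other by diagonal sign matrices. Hence
$$(B_\sigma^{-1})_{11}=(B_\sigma^{-1})_{mm}=\alpha,\qquad (B_\sigma^{-1})_{1m}=\varsigma\beta,$$
where $\alpha>0$ and $\beta=(-a)^{m-1}/\det B_\sigma\ne0$ do not depend on $\sigma$. For $f=\tau(e_1-(\beta/\alpha)e_m)$ with $\tau>0$,
$$(B_\sigma^{-1}f)_m=\tau\beta(\varsigma-1),\qquad f^{\mathsf T}B_\sigma^{-1}f=g-\varsigma\mu,\tag{8}$$
where $g=\tau^2(\alpha+\beta^2/\alpha)$ and $\mu=2\tau^2\beta^2/\alpha$.

Let the marginal inverse covariance of $(X_u,X_v)$ have unit diagonal and off-diagonal entry $\omega$. A gadget of sign $\pm$ consists of the $m$ variables
$$Y=f\,(X_u\pm X_v)+\mathcal N(0,B_\sigma),$$
with independent noise. By (8), it adds $\pm(g-\varsigma\mu)$ to $\Theta_{uv}$. If $\varsigma=1$, its last node is adjacent to neither $u$ nor $v$.

**The priors.**

* For $s\ge4$, use a gadget of sign $+$ with $2$ nodes and a gadget of sign $-$ with $s-2$ nodes. Choose their parameters $\tau$ so that they have the same $\mu$, and set $\omega=g_2-g_1$. Then $\Theta_{uv}=(\varsigma_2-\varsigma_1)\mu$. When this is nonzero, one gadget has $\varsigma=1$, so $u$ and $v$ each miss a hidden node. All degrees are therefore at most $s\le d$.
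* For $s\in\{2,3\}$, use one gadget of sign $+$ with $s$ nodes, and $\omega=\mu-g$. Then $\Theta_{uv}=(1-\varsigma)\mu$, and all degrees are at most $4\le d$.
* For $s=1$, use $Y=\tau(X_u+\varsigma X_v)+\mathcal N(0,1)$ with $\varsigma\in\{\pm1\}$, and $\omega=-\tau^2$. Then $\Theta_{uv}=(\varsigma-1)\tau^2$.

Prior 0 is uniform on the sign choices with $\Theta_{uv}=0$, and prior 1 is uniform on the others. Flipping any one sign exchanges the priors. After a hidden node is deleted, the law of the remaining variables does not depend on a sign incident to that node. Thus the priors agree after any such deletion.

Take $a$ and the parameters $\tau$ so small that every covariance matrix above is within $1/10$ of the identity in operator norm. There are finitely many such matrices for $s\le d$. Let $\lambda_0(d)$ be their least normalized edge strength.

Independently for each graph, draw a model from prior $j$ and place its hidden nodes by a uniform injection $\pi$ into $W$. Make all other nodes independent standard Gaussians. The resulting tuples belong to $\mathcal G(2,2)$. They have $E_c=\emptyset$ for $j=0$ and $E_c=\{\{u,v\}\}$ for $j=1$.

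**The divergence.** Let $P_j$ be the law of the $n$ samples of one graph. Let $L_j$ be its density with respect to the standard Gaussian law $Q$. Write $\mathbf X_x\in\mathbb R^n$ for the data at node $x$. Then
$$L_1-L_0=\mathbb E_\pi\,F(\mathbf X_u,\mathbf X_v,\mathbf X_{\pi(1)},\dots,\mathbf X_{\pi(s)}),$$
where $F$ is the difference of the two mixture densities on $s+2$ nodes. By the deletion property, $F$ has $Q$-mean zero in each hidden argument.

All covariances lie strictly between $\frac23I$ and $\frac43I$. Each one-sample likelihood ratio therefore has finite moments of orders $4$ and $-2$ under $Q$. Convexity gives
$$\mathbb E_QF^4\le e^{Cn},\qquad \mathbb E_QL_0^{-2}\le e^{Cn}.$$

Expand $(L_1-L_0)^4$ using four independent injections. A term has mean zero unless every location used is used at least twice. Such quadruples use at most $2s$ locations, so they have probability $O(p^{-2s})$. By Hölder's inequality, $\mathbb E_Q(L_1-L_0)^4\le e^{Cn}p^{-2s}$. The Cauchy–Schwarz inequality now yields
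$$\mathrm{KL}(P_1\|P_0)\le\mathbb E_Q\frac{(L_1-L_0)^2}{L_0}\le e^{Cn}p^{-s}.$$
The two error probabilities of any test between $P_0^{\otimes K}$ and $P_1^{\otimes K}$ sum to at least $\frac12\exp(-K\,\mathrm{KL}(P_1\|P_0))$ [17, Lemma 2.6]. The theorem follows. ∎

### 5.3. Proof of Theorem 3

We start with two priors that differ and correct them repeatedly. A discrepancy on a set of $k$ hidden nodes is cancelled by models containing $N^k$ copies of that set. These models receive weight only $N^{-k}$, so the new discrepancy is smaller than the old one.

Fix $u,v\in V_c$ and let $X=(X_u,X_v)\sim\mathcal N(0,I_2)$. A *pattern* $T$ is a finite family $(Y_w)_{w\in T}$ of centered variables that are jointly Gaussian with $X$. Two patterns are identified if, after relabeling, they have the same joint law with $X$.

For $L\ge1$, a pattern is *$L$-regular* if its variances are at most $L$ and $\operatorname{Cov}(X,Y)\succeq I/L$, where $\operatorname{Cov}(X,Y)$ is the full joint covariance matrix. This implies $\operatorname{Cov}(Y\mid X)\succeq I/L$. Subfamilies inherit regularity.

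#### 5.3.1. Circuits

A *circuit* with noise level $\eta\in(0,1]$ is a pattern whose variables, called gates, are generated in order. Each gate equals an independent $\mathcal N(0,\eta^2)$ noise plus one of the following:

* zero (a *source*);
* $c$ times one earlier variable, where $1/2\le|c|\le2$ (a *scaling gate*, called a *copy* if $c=1$);
* the sum of two distinct earlier variables (a *sum gate*).

Each parent of a sum gate must be a scaling gate with no other child. The variables $X_u,X_v$ and the sum gates have at most one child each. All other gates have at most two.

The *augmented circuit* $H^+$ is the circuit $H$ together with one further variable, $Y_*=X_u+X_v+\mathcal N(0,\eta^2)$.

**Lemma 1.** *The models of $H$ and $H^+$ have degree at most $3$, normalized edge strengths at least $1/18$, and $\|\Theta\|\le15\eta^{-2}$. Each of $u,v$ has at most two hidden neighbors. The edge $\{u,v\}$ is absent in $H$ and present in $H^+$.*

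*Proof.* Let $c_{wx}$ be the coefficient of parent $x$ in variable $w$. Then
$$\Theta=e_ue_u^{\mathsf T}+e_ve_v^{\mathsf T}+\eta^{-2}\sum_w\Big(e_w-\sum_xc_{wx}e_x\Big)\Big(e_w-\sum_xc_{wx}e_x\Big)^{\mathsf T}.$$
Edges join a parent to its child, or two parents of the same child. The wiring rules give the degree bounds. They also ensure that each edge receives exactly one contribution, whose absolute value lies in $[\eta^{-2}/2,\,2\eta^{-2}]$. Diagonal entries are at most $9\eta^{-2}$. The bounds on the strengths and on $\|\Theta\|$ follow. Finally, $Y_*$ is the only variable with both $u$ and $v$ as parents. ∎

**Lemma 2** (Replication)**.** *Given $L$ and $k_0$, there is $L'\ge L$ with the following property. Let $T$ be $L$-regular with $1\le k=|T|\le k_0$, and let $N=2^m$ with $m\ge1$. There is a circuit $H$ such that $H^+$ is $L'$-regular and $|H^+|\le L'N$. It contains $k$ disjoint groups of $N$ childless gates, and every choice of one gate from each group is the pattern $T$.*

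*Proof.* We first build a distributor, which makes $N$ copies of an input with noise bounded independently of $N$.

For $1\le\ell\le m$, index layer $\ell$ by $\{0,1\}^\ell$. Layer 1 consists of two copies of the input. For $\ell<m$ and $x\in\{0,1\}^{\ell-1}$, scale the nodes $0x$ and $1x$ by $1/2$ and add the results. Copy the sum once, and split that copy by a binary tree into the four nodes $x00,x01,x10,x11$ of layer $\ell+1$. Each such block has ten gates and obeys the wiring rules.

Without noise, every node of layer $m$ equals the input. Fix such a node, and consider the coefficient with which each gate's noise enters it. On layer $m-j$, these coefficients are the distribution of a random walk after $j$ steps. One step deletes the last two bits and prepends a uniform bit. This distribution is uniform on $2^{\min(j,m-j)}$ strings.

Within a block, every coefficient is at most twice that of either input node. The sum of all squared coefficients is therefore at most
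$$C\sum_{j=0}^m2^{-\min(j,m-j)}\le4C$$
for an absolute constant $C$. The sum is also the same for all nodes of layer $m$. Indeed, adding a string $z$ modulo 2 on layer $\ell+1$ extends to a symmetry of the blocks that adds $0z_1\cdots z_{\ell-1}$ on layer $\ell$.

In the rest of the proof, "bounded" means bounded in terms of $L$ and $k_0$. Write $T$ as $Y=GX+\mathcal N(0,B)$, where $G$ and $B$ are bounded and $B\succeq I/L$. Let $f_l$ range over the vectors $e_i$ and $e_i+e_j$ ($i<j$) in $\mathbb R^k$. The matrices $f_lf_l^{\mathsf T}$ form a basis of the symmetric matrices. With $\tau=1/(2Lk_0^2)$, we have $B_0=\tau\sum_lf_lf_l^{\mathsf T}\preceq B$. Consider the linear map
$$(X,A',A)\ \longmapsto\ GX+(B-B_0)^{1/2}A'+\sum_lf_lA_l .$$

Without noise, a bounded number of gates computes this map. A real coefficient $x$ is the sum of $j$ terms $1+x/j$ and $j$ terms $-1$, for any integer $j\ge\max(1,2|x|)$. Inserted copies provide branching and enforce the wiring rules. Feed a copy of each of the $k$ outputs to its own distributor, and take the last layers as the groups.

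For any choice of one gate from each group, the gates built so far contribute noise with covariance $\eta^2B_1$. Here $B_1$ is bounded and depends neither on the choice nor on $\eta$. For a sufficiently small $\eta=\eta(L,k_0)$ we can write
$$B_0-\eta^2B_1=\sum_l\tau_lf_lf_l^{\mathsf T},\qquad \tfrac43\eta^2\le\tau/2\le\tau_l\le2\tau\le1.$$
Let the coordinates of $A'$ and $A$ be independent, with variances $1$ and $\tau_l$ respectively. The total conditional covariance is then
$$(B-B_0)+(B_0-\eta^2B_1)+\eta^2B_1=B,$$
as required.

Each of these coordinates is generated by a source followed by $r$ scaling gates with a common coefficient $c$. Its variance is $\eta^2\sum_{j=0}^rc^{2j}$. As $c$ ranges over $[1/2,2]$, this covers $[\frac43\eta^2,4^r\eta^2]$, so a bounded $r$ suffices.

All gates have bounded variance, and their number is at most a bounded multiple of $N$. Lemma 1 supplies the lower bound on the covariance. ∎

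#### 5.3.2. Cancelling small patterns

Fix an integer $k_0\ge1$ and $\rho\in(0,1)$. Consider finite formal linear combinations of patterns with at most $k_0$ variables, and define
$$\Big\|\sum_Tc_T[T]\Big\|_\rho=\sum_T|c_T|\rho^{|T|},\qquad \nu(H)=\sum_{T\subseteq H,\ |T|\le k_0}[T].$$

**Lemma 3.** *Given $k_0$ and $A>0$, there is $L$ such that the following holds for all sufficiently small $\rho$. There are finitely supported priors $\pi_0$ on circuits and $\pi_1$ on augmented circuits, all $L$-regular and of size at most $1/\rho$, with*
$$\big\|\mathbb E_{\pi_0}\nu-\mathbb E_{\pi_1}\nu\big\|_\rho\le\rho^A.$$

*Proof.* Call $\sum_ia_i\nu(H_i)-\sum_jb_j\nu(H_j^+)$ an *$L$-difference* if the coefficients are nonnegative, $\sum a_i=\sum b_j$, and all models involved are $L$-regular and of size at most $1/\rho$. The common sum is its *mass*. Masses add when differences are added. An $L$-difference involves only $L$-regular patterns, and the empty pattern has coefficient zero.

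Put $\delta=1/(k_0+1)$, and choose a power of two $N$ with $\rho^\delta\le N\rho<2\rho^\delta$. Let $T$ be $L$-regular with $1\le k=|T|\le k_0$. We claim that each of $[T]$ and $-[T]$ is within
$$C(L,k_0)\,\rho^\delta\rho^k\tag{9}$$
of an $L'$-difference.

Take $H$ from Lemma 2. For small $\rho$ we have $|H^+|\le1/\rho$. For $I\subseteq\{1,\dots,k\}$, let $H_I$ be the circuit obtained by deleting the groups outside $I$. The deleted gates have no children, so the remaining variables keep their law.

By inclusion–exclusion,
$$N^{-k}\sum_I(-1)^{k-|I|}\nu(H_I)\tag{10}$$
equals $N^{-k}$ times the sum of $[T']$ over the sets $T'\subseteq H$ of size at most $k_0$ that meet every group. The sets of size $k$ contribute exactly $[T]$. Every larger set is one of these together with a nonempty set of further gates. The larger sets therefore contribute norm at most
$$\rho^k\big((1+\rho)^{|H|}-1\big)\le2|H|\rho\cdot\rho^k\le4L'\rho^\delta\rho^k.$$

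In (10), or in its negative, replace $H_I$ by $H_I^+$ in every term with a negative coefficient. The result is an $L'$-difference. Since
$$\|\nu(H_I^+)-\nu(H_I)\|_\rho\le\rho(1+\rho)^{|H|}\le3\rho,$$
the replacements cost at most
$$3\cdot2^k\rho N^{-k}\le3\cdot2^k\rho^{1-k\delta}\rho^k\le3\cdot2^{k_0}\rho^\delta\rho^k.$$
This proves the claim.

Start with $\nu_0=\nu(\emptyset)-\nu(\emptyset^+)$ at noise level $1$. It is an $L_0$-difference for an absolute constant $L_0$, with mass $1$ and norm $\rho$. Given an $L_j$-difference $\nu_j=\sum c_T[T]$, add for each $T$ the approximation of $-\operatorname{sign}(c_T)[T]$, multiplied by $|c_T|$. By (9), the result is an $L_{j+1}$-difference of mass at least $1$ with
$$\|\nu_{j+1}\|_\rho\le C(L_j,k_0)\,\rho^\delta\|\nu_j\|_\rho.$$

Stop after $\lceil2A/\delta\rceil$ steps. The constants $L_j$ do not depend on $\rho$, so for small $\rho$ every step contracts the norm by a factor of at most $\rho^{\delta/2}$. Dividing the last difference by its mass gives the priors. ∎

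#### 5.3.3. Hiding a circuit

For a pattern $T$, define a law $P_T$ for the $n$ samples of one graph as follows. Put $X$ at $u,v$, and place $T$ in $W$ by a uniform injection, drawn once for all $n$ samples. All other nodes are independent $\mathcal N(0,\sigma^2)$. Define the signed measures
$$D_T=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}P_{T'},\qquad\text{so that}\qquad P_H=\sum_{T\subseteq H}D_T.$$
Write $\|\cdot\|_1$ for the $L^1$ norm of a signed measure.

**Lemma 4.** *Given $L$ and $k_0$, there are $\sigma\ge1$ and $c>0$ such that the following hold for large $p$ and $n\le c\log p$.*

*(a) If $T$ is $L$-regular and $1\le|T|\le k_0$, then $\|D_T\|_1\le p^{-|T|/4}$.*

*(b) If $H$ is $L$-regular and $|H|\le p^{1/4}$, then*
$$\Big\|P_H-\sum_{T\subseteq H,\ |T|\le k_0}D_T\Big\|_1\le2p^{-k_0/8}.$$

*Proof.* Let $H$ be as in (b); for (a), take $H=T$. By regularity, we can write each $Y_w$ as $\xi_w$ plus independent $\mathcal N(0,1/L)$ noise, where $(X,\xi)$ is Gaussian and $\operatorname{Var}\xi_w\le L$. Collect the $n$ samples, so that $\xi_w\in\mathbb R^n$, and condition on the samples of $(X,\xi)$.

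The hidden variables are now independent. Let $1+f_w$ be the density of the data of $w$ relative to $\mathcal N(0,\sigma^2I_n)$. Under that law $f_w$ has mean zero, and a Gaussian integral gives
$$\|f_w\|_2^2\le(\sigma^2L)^{n/2}\exp\big(\|\xi_w\|^2/\sigma^2\big).$$

Set $\sigma^2=80L(k_0+1)$. Choose $c\le1$ so that $(\sigma^2L)^{n/2}\le p^{1/10}$. Call $\xi$ *good* if $\|\xi_w\|^2\le(\sigma^2/10)\log p$ for all $w$. The Chernoff bound
$$\mathbb P\big[\|\xi_w\|^2>y\big]\le2^{n/2}e^{-y/(4L)}$$
and a union bound show that $\xi$ is good except with probability $p^{-2k_0}$. For good $\xi$, all $\|f_w\|_2\le p^{1/10}$.

Relative to the product background law, the conditional density of $D_T$ is $\mathbb E_\pi\prod_{w\in T}f_w(\mathbf X_{\pi(w)})$. Terms whose injections have different images are orthogonal. For good $\xi$ and $|T|=k$, the $L^2$ norm of this density, and hence its $L^1$ norm, is at most
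$$\binom{|W|}k^{-1/2}p^{k/10}\le\sqrt{k!}\,\big(2/|W|\big)^{k/2}p^{k/10}\le\sqrt{k!}\;p^{-3k/8}.$$
For every $\xi$, the conditional $L^1$ norm is at most $2^k$. Averaging over $\xi$ proves (a).

For good $\xi$, the conditional remainder in (b) has norm at most
$$\sum_{k>k_0}\frac{|H|^k}{k!}\sqrt{k!}\;p^{-3k/8}\le\sum_{k>k_0}p^{-k/8}\le p^{-k_0/8}.$$
For every $\xi$, it has norm at most $1+\sum_{k\le k_0}(2|H|)^k\le p^{k_0}$. Averaging proves (b). ∎

#### 5.3.4. Completion of the proof

We may assume $\varepsilon\le1/2$. Take
$$\rho=p^{-\varepsilon/2},\qquad k_0=\lceil8(\gamma+1)\rceil,\qquad A=2(\gamma+1)/\varepsilon.$$
Obtain $L,\pi_0,\pi_1$ from Lemma 3, and then $\sigma,c$ from Lemma 4. Put $P_j=\mathbb E_{H\sim\pi_j}P_H$.

Since $\rho\ge p^{-1/4}$, we can apply the linear map $[T]\mapsto D_T$ to the bound in Lemma 3 and use both parts of Lemma 4. This gives
$$\|P_0-P_1\|_1\le\rho^A+4p^{-k_0/8}\le5p^{-\gamma-1}.$$

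Under hypothesis $j$, draw the $K$ models and their placements independently, using $\pi_j$. By Lemma 1, the tuple belongs to $\mathcal G$, with $E_c=\emptyset$ for $j=0$ and $E_c=\{\{u,v\}\}$ for $j=1$. All variances and $\|\Theta\|$ are at most $M=\sigma^2$. For large $p$, a trace bound on the planted block gives
$$\|\Sigma\|\le\max\{\sigma^2,\,2+L/\rho\}\le p^\varepsilon.$$
The tuple thus lies in $\mathcal G(M,p^\varepsilon)$.

For $K\le p^\gamma$ we have $\|P_0^{\otimes K}-P_1^{\otimes K}\|_1\le5/p$. Every decoder therefore has error at least $1/2-5/(4p)\ge1/3$. ∎

## 6. CONCLUSION

We have studied how many partially similar Gaussian graphs can compensate for having few samples from each. With bounded spectra, $d\ge4$ and small fixed $\lambda$, the number is of order $p^s\log p$ for every fixed $n\ge2$, where $s$ bounds the number of edges from a cluster node to the outside. Without spectral bounds, for $d\ge3$, $s\ge2$ and $\lambda\le1/18$, polynomially many graphs leave the order $\log p$ of the sample complexity unchanged.

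The constants in Theorem 1 are large, and we do not claim that their dependence on $d$, $\lambda$ and $M$ is optimal. We leave open the growth of $K^*(n)$ in the unrestricted class beyond the superpolynomial bound, and the corresponding questions for Ising models.
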